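# Effective fields and thermal energy of random K-Satisfiability at low temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The energy of the random K-Satisfiability problem is an integer. One may therefore expect that, at low temperature $T$, the effective fields are half-integers and the thermal energy is exponentially small. Both expectations are shown to fail, for every $K\ge3$ and every clause density above the satisfiability threshold, when the thermodynamic limit is taken first. Every zero-temperature limit of the disorder-averaged distribution of the Gibbs fields has an absolutely continuous part, whose density is bounded below near the origin. At and below the threshold, this distribution is a Dirac peak at zero. Above the threshold, the energy per spin exceeds its ground-state value by at least $T^2/\ln^C(1/T)$ for small $T$, and every replica symmetric value of the ground-state energy is strictly too low.

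## I. INTRODUCTION

The order parameter of a finite-connectivity spin glass is built from the effective fields $h_i=T\tanh^{-1}\langle S_i\rangle$. In a given instance of K-Satisfiability (K-SAT), $2h_i$ tends as $T\to0$ to a difference between two numbers of violated clauses. The fields should thus be half-integers. Yet the replica symmetric (RS) equations have solutions with finer and finer fractional fields, and these improve the estimate of the threshold [2]. Monasson [1] pointed out this dilemma when he introduced the functional order parameter for replica symmetry breaking (RSB). The solution with a clear physical meaning is unstable [3], while his own RSB solution, built from half-integer fields in each state, yields quarter-integer fields once the states are summed over.

Later work kept the fields inside each state on the lattice and read fractional fields as a symptom of an insufficient level of RSB [4–6]. Krzakala and Martin argued that entropy differences between states wash out the discreteness of the energy [7]; see also [9]. They also solved a model of independent random energies and entropies, whose thermal energy can be of order $T^2$ [8]. On the rigorous side, the interpolation bounds [10,11] are now known to be sharp [13], and the ground-state energy and the threshold are given by a variational formula [14]. The comparison between temperatures in [14] has an error of order $T$, and it does not describe the fields. Explicit results on RSB ground states concern large $K$ or large density [15,16].

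In this paper, we ask whether the true Gibbs measure remembers that the energy is an integer. We show that, for $K\ge3$ and anywhere above threshold, neither its fields nor its thermal energy behave as in a gapped system (Section II). We know of no earlier proof of either fact for K-SAT at any density. Section III shows that the RS energy is never exact above threshold. Section IV establishes that attaching a finite tree hardly changes the law of the formula. We deduce in Section V that pinning finitely many spins reverses a positive fraction of the frozen spins. The fields are treated in Section VI and the thermal energy in Section VII.

## II. MODEL AND RESULTS

### A. Presentation of the model

There are $N$ spins $S_i=\pm1$. A literal is $\pm S_i$, and it is true when it equals $1$. A clause is an ordered $K$-tuple of literals, violated when all of them are false. In the random formula $\Phi$, each of the $(2N)^K$ clauses occurs independently a Poisson number of times, with mean $\alpha N/(2N)^K$.

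The energy $H(S)$ is the number of violated clauses. We write $\beta=1/T$, $Z$ for the partition function, and $\mu$ or $\langle\cdot\rangle$ for the Gibbs measure. Throughout, $K\ge3$ and $\alpha>0$ are fixed, and the constants $c,C>0$ may depend on them. Put
$$e_0=\lim_{N\to\infty}\frac1N\,\mathbb E\min H,\qquad e(T)=\liminf_{N\to\infty}\frac1N\,\mathbb E\langle H\rangle .$$
The first limit exists [12]. It is positive exactly when $\alpha$ exceeds the satisfiability threshold $\alpha_c$ [14, Theorem 1.1 and (1.4)].

A *zero-temperature field distribution* is a weak limit, along some sequence $T\to0$, of limit points as $N\to\infty$ of the law of $h_1$. Such limits exist, since $|2h_i|$ is at most the number $d_i$ of clauses containing $i$.

### B. Statement of the results

**Theorem 1.** *Let $K\ge3$ and let $p$ be a zero-temperature field distribution.*

*(a) If $\alpha\le\alpha_c$, then $p=\delta_0$.*

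*(b) If $\alpha>\alpha_c$, there is $c>0$ such that $p(I)\ge c|I|$ for every Borel set $I\subset[-c,c]$, where $|I|$ is the Lebesgue measure.*

Thus the limits $N\to\infty$ and $T\to0$ do not commute above threshold, and no distribution carried by a lattice, however fine, is correct.

**Theorem 2.** *Let $K\ge3$ and $\alpha>\alpha_c$. There is $C=C(K,\alpha)$ such that, for all sufficiently small $T$,*
$$e(T)-e_0\ \ge\ \frac{T^2}{\ln^C(1/T)} .$$

On average over $(0,T)$, the specific heat is therefore at least linear in $T$, up to a logarithmic factor.

### C. Interpolation bounds

We use two known consequences of the interpolation method.

**Superadditivity** [10,12]. Give the spins arbitrary deterministic external fields, and split them into groups of sizes $N_1$ and $N_2$. Then $\mathbb E\ln Z$ is at least the sum of the same quantities for two formulas of density $\alpha$, one on each group. The fields play no role in the proof. Indeed, the derivative along the interpolation is
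$$\alpha\sum_{k\ge1}\frac{(1-e^{-\beta})^k}{k}\,\mathbb E\big\langle N_1Q_1^K+N_2Q_2^K-NQ^K\big\rangle\ge0,$$
where $Q_1,Q_2,Q$ are the fractions of literals false in all of $k$ replicas, in each group and overall.

**One-step bound** ([10,11]; for all $K$, see [14, Theorem 2.2 and (3.1)]). Let $\mathcal P$ be a law on probability measures $\rho$ on $[-1,1]$. Each input receives independently a measure $\rho\sim\mathcal P$, a uniform sign $J$ and a field $x\sim\rho$. Its price is $w=(Jx)_+$. Let $U_+,U_-$ be independent sums of a Poisson$(K\alpha/2)$ number of terms $u=\min(w_1,\dots,w_{K-1})$, all on fresh inputs. Set
$$\Delta_s=\min(U_+,U_-),\qquad \Delta_c=\min(w_1,\dots,w_K).$$
If $\mathbb E_\rho$ averages over the fields only, then for every $y>0$
$$e_0\ \ge\ -\frac1y\,\mathbb E\ln\mathbb E_\rho e^{-y\Delta_s}+\frac{(K-1)\alpha}{y}\,\mathbb E\ln\mathbb E_\rho e^{-y\Delta_c}.\tag{1}$$

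When the $\rho$'s are Dirac masses, the right-hand side is the RS energy
$$\mathcal E(P)=\mathbb E\Delta_s-(K-1)\alpha\,\mathbb E\Delta_c,\qquad P(t)=\Pr(w>t),\quad 0\le t<1 .$$
Any non-increasing, right-continuous $P\ge0$ with $P(0)\le\frac12$ can occur, and we call such $P$ *admissible*. The half-integer solution of [1,2] has constant $P$.

## III. THE REPLICA SYMMETRIC ENERGY

**Proposition 3.** *If $e_0>0$, then $\mathcal E(P)<e_0$ for every admissible $P$.*

*Proof.* Suppose that $\mathcal E(P)=e_0$. By (1), $P$ maximises $\mathcal E$, and $P\not\equiv0$.

The non-zero terms of $U_\pm$ form a Poisson process of points $z=(\pm,u)$. Its intensity $\nu$ satisfies $\nu(u>t)=K\alpha P(t)^{K-1}$. Adding the point $z$ increases $\Delta_s$ by
$$\nabla_z\Delta_s=\min\{u,(U_\mp-U_\pm)_+\}.$$
The function $\tilde P(t)=\Pr(U_+-U_->t)$ is admissible, and $\tilde P(0)<\frac12$. The derivative of $\mathcal E$ at $P$ in the direction $\tilde P-P$ is
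$$K(K-1)\alpha\int_0^1P^{K-2}(\tilde P-P)^2\,dt .$$
Hence $\tilde P=P$ almost everywhere on $\{P>0\}$, and
$$\int\mathbb E(\nabla_z\Delta_s)^2\,d\nu=K\alpha\int_0^12t\,P^{K-1}\tilde P\,dt=K\alpha\,\mathbb E\Delta_c^2 .\tag{2}$$

We now break the symmetry. Draw $v\in[0,1]$ with $\Pr(v>t)=2P(t)$, and take $\rho=(1-\epsilon)\delta_v+\epsilon\delta_{-v}$. Put $\kappa=1-2\epsilon(1-\epsilon)$ and $\tau=\kappa^{K-1}$. Consider two replicas, which share everything but the fields. In each of them the prices have tail $P$. Moreover $\mathbb E\Delta_c\Delta_c'=\kappa^K\,\mathbb E\Delta_c^2$, and the two Poisson processes consist of a common part of intensity $\tau\nu$ and of independent remainders.

The chaos expansion for Poisson processes [19] gives $\mathbb E\Delta_s\Delta_s'=\Omega(\tau)=\sum_k\omega_k\tau^k$, where $\omega_k\ge0$ and
$$\Omega'(1)=\int\mathbb E(\nabla_z\Delta_s)^2d\nu,\qquad \omega_1=\int(\mathbb E\nabla_z\Delta_s)^2d\nu .$$
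As $y\to0$, the right-hand side of (1) is $\mathcal E(P)+\frac y2[\Psi(\tau)-\Psi(1)]+O(y^2)$, with
$$\Psi(\tau)=\Omega(\tau)-(K-1)\alpha\,\tau^{K/(K-1)}\,\mathbb E\Delta_c^2 .$$
By (2), $\Psi'(1)=0$ and $\Psi''(1)=\Omega''(1)-\Omega'(1)/(K-1)$.

The variable $\nabla_z\Delta_s$ vanishes outside an event of probability $\tilde P(0)<\frac12$. The Cauchy–Schwarz inequality therefore gives $\omega_1<\frac12\Omega'(1)$, whence
$$\Omega''(1)\ge\Omega'(1)-\omega_1>\tfrac12\,\Omega'(1).$$
Since $K\ge3$, we get $\Psi''(1)>0$. Taking $\epsilon$ and then $y$ small contradicts (1). ∎

## IV. STABILITY UNDER THE ATTACHMENT OF TREES

### A. Prices and leaf clauses

Write $x_j=2h_j$. The *price* of a literal $\ell$ is
$$w(\ell)=\min\{1,-T\ln\mu(\ell\text{ true})\}.$$
For any clause $a$ with at most $K$ literals, bounding a sum by its largest term gives
$$-T\ln\big\langle e^{-\beta\mathbf 1\{a\text{ violated}\}}\big\rangle=\min_{\ell\in a}w(\ell)+O(T).\tag{3}$$
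We call a clause with $K-1$ literals *short*.

A *leaf clause* on $\ell$ contains $\ell$ and $K-1$ variables occurring nowhere else. Summing over these leaves a weight proportional to $e^{b_0\ell}$, with
$$b_0=-\tfrac12\ln\big(1-(1-e^{-\beta})2^{1-K}\big).$$
This is a field of order $T$, of purely entropic origin. With $O(\beta)$ leaf clauses one can thus produce a field of any prescribed size, up to $O(T)$.

### B. Gadgets

A *gadget* $\Gamma$ is a finite formula whose incidence graph is a forest, with its variables divided into *legs* and *inner variables*. Fix two sets $A,B$ of at least $N/3$ variables each.

A *copy* of $\Gamma$ in $\Phi$ is an injection $\iota$ sending legs to $A$ and inner variables to $B$, such that the images of the clauses are in $\Phi$ and the images of the inner variables occur in no other clause. To *attach* $\Gamma$, we choose $\iota$ uniformly among the injections sending legs to $A$ and inner variables to isolated variables of $B$, and we add the clauses. The result is denoted by $\Phi\oplus\Gamma$.

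**Lemma 4.** *Let $n_\Gamma$ be the number of copies. As $N\to\infty$, $n_\Gamma/\mathbb En_\Gamma\to1$ in $L^1$, and the total variation distance between $(\Phi\oplus\Gamma,\iota)$ and $(\Phi,\text{a uniform copy})$ tends to zero. If $\Gamma$ is connected and has $m\ge1$ clauses, then $\mathbb En_\Gamma\ge c^mN$ for large $N$.*

The proof is in Appendix A. The lemma is a form of stochastic stability [17,18] that needs no perturbation of the Hamiltonian.

A *cooling sequence* is a sequence of systems with $\beta\to\infty$, and with $N$ so large that Lemma 4 holds, with errors below $T$, for all gadgets of at most $\beta^3$ variables. We allow deterministic external fields on a set $W$ of spins, with $|W|/N\to0$. The other variables are *test variables*. The law of the system is invariant under their permutations and sign changes. Unless stated otherwise, $A=B$ is the set of test variables.

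A *star* is a gadget with one inner variable $o$, which lies in every clause. Lemma 4 gives the following **cavity rule**. The clauses containing a random test variable form a copy of a given star with probability bounded below. Conditionally on this event, the system is asymptotically obtained by attaching the star to $\Phi$.

### C. The zero-temperature order parameter

Number the test variables $1,2,\dots$. For a finite set $F$ of them, consider $-T\ln\mu(S_i=1\text{ for all }i\in F)$. Adding $j$ to $F$ increases this quantity by at most $d_j+T\ln2$. Along a subsequence, these variables thus converge jointly in law to an exchangeable array $D(F)$, with $\sup_F[D(F\cup j)-D(F)]$ integrable. The limiting prices are
$$w_j^F=\min\{1,D(F\cup j)-D(F)\},\qquad w_j=w_j^\emptyset .$$

A penalty $\theta\in[0,\infty]$ on $S_i=-1$ transforms the array into
$$(\mathcal T_i^\theta D)(F)=\min\{D(F\cup i),D(F)+\theta\}-\min\{D(i),\theta\},\qquad i\notin F .$$
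We call this operation a *tilt*, and a *pinning* when $\theta=\infty$.

**Lemma 5.** *On the indices other than $i$, the arrays $\mathcal T_i^\theta D$ and $D$ have the same law.*

*Proof.* For finite $\theta$, attach $\lfloor\theta\beta/2b_0\rfloor$ leaf clauses to one leg and use Lemma 4. Then let $\theta\to\infty$. ∎

## V. RESPONSE TO PINNING

In this section $e_0>0$, and $D$ is the limit array of any cooling sequence.

### A. The prices respond

**Proposition 6.** $\Pr(w_1^{\{2\}}\ne w_1)>0$.

*Proof.* Suppose not. By Lemma 5 and induction, $w_j^F=w_j$ almost surely for all $F$. By sign symmetry, the same holds whatever the pinned values. A reweighted measure is a mixture of conditioned ones. Hence:

(∗) Reweighting $\mu$ by a function of boundedly many test spins changes the price of any other test literal by $o(1)$ in probability.

For a clause $a$ of $\Phi$, let $\Delta(a)=T\ln(Z_{\Phi-a}/Z_\Phi)\in[0,1]$, and let $n_a(S)$ be its number of false literals. We evaluate
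$$X=\frac1N\,\mathbb E\sum_a\Delta(a)\langle n_a\rangle$$
in two ways.

*By clauses.* Since the clauses form a Poisson process, a typical clause $a$ may be seen as a fresh one added to $\Phi$. By (3), $\Delta(a)=\min_{\ell\in a}w(\ell)+O(T)$. After the addition, $a$ is violated with probability at most $e^{-\beta(1-\Delta(a))}$.

We also have $e^{-\beta\Delta(a)}\ge\mu(\ell)$ for each $\ell\in a$. So, after the addition, two given literals $\ell,\ell'$ of $a$ are both true with probability at most $\mu(\ell'\mid\ell)$. By (∗), this is at most $e^{-\beta(\Delta(a)-o(1))}$. Now
$$\Delta\,n_a\ge(K-1)\Delta+\mathbf 1\{n_a=K\}-(1-\Delta)\mathbf 1\{n_a=K\}-K\Delta\,\mathbf 1\{n_a\le K-2\},$$
and the means of the last two terms tend to zero. Since $\langle H\rangle\ge\min H$, we obtain
$$X\ge(K-1)\alpha\,\mathbb E\min(w_1,\dots,w_K)+e_0-o(1).$$

*By variables.* Up to $o(1)$, $X$ is the mean, for a test variable $o$, of the sum of $\Delta(a)$ over the clauses in which the literal of $o$ is false. Apply the cavity rule. Let $u_a$ be the least price of the other $K-1$ literals of $a$, before the star is attached. Let $U_s$ be the sum of $u_a$ over the clauses in which $S_o=s$ makes the literal of $o$ false.

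By (3) and (∗), $\Delta(a)\le u_a+o(1)$, and the value $S_o=s$ has weight $e^{-\beta(U_s+o(1))}$. Thus $X\le\mathbb E\min(U_+,U_-)+o(1)$.

By de Finetti's theorem, the limiting prices are independent given a random tail function $P$. It is admissible, because a literal and its negation cannot both have positive limiting price. The two estimates of $X$ give $\mathbb E\,\mathcal E(P)\ge e_0$, which contradicts Proposition 3. ∎

### B. Frozen spins are reversed

Let $\mu^F$ be $\mu$ conditioned on $S_i=1$ for all $i\in F$, and let $x_j^F$ be its fields.

**Proposition 7.** *There are $c>0$ and a finite set $F$ of test variables such that, along a subsequence, any other test variable $j$ satisfies*
$$\Pr(x_j\ge c,\ x_j^F\le-c)\ge c .$$

*Proof.* Write $i\preceq j$ if $w_i^F\le w_j^F$ for all finite $F$ avoiding $i$ and $j$. This is the analogue of Isbell's desirability relation for simple games [20].

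In the array $\mathcal T_l^\theta D$, the price of $i$ given $F$ is
$$\min\{D(F\cup l)+w_i^{F\cup l},\ D(F)+\theta+w_i^F\}-\min\{D(F\cup l),D(F)+\theta\}.$$
So $i\preceq j$ implies the same relation after the tilt. By Lemma 5, the two events have equal probability. Hence *tilts at other indices almost surely leave the relation unchanged*. The case $\theta=0$ shows that it suffices to test sets $F$ avoiding any given third index. It follows that $\preceq$ is transitive.

*Step 1: the relation is not almost surely total.* Suppose that it is, and write $j\prec i$ when $i\not\preceq j$. Let
$$M_k(\theta)=\min_{F\subset\{1,\dots,k\}}\{D(F)+\theta(k-|F|)\}.$$
By Lemma 5, the increments of $M_k(\theta)$ in $k$ form a stationary sequence. Hence $M_k/k$ converges almost surely to a concave function $m(\theta)$.

Fix $\theta\in(0,1)$ at which $m$ is almost surely differentiable; almost every $\theta$ will do. For any minimisers $F$, we have $|F|/k\to f=1-m'(\theta)$. Let $r^-\le r^+$ be the densities of the sets $\{j:j\prec1\}$ and $\{j:j\preceq1\}$. The variables $f$ and $r^\pm$ are unchanged by tilts at finitely many indices other than $1$.

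We use the following exchange property. Let $F$ be a minimiser, $j\in F$, $i\notin F$, $i\le k$ and $i\preceq j$. Then $D(F)-D(F\setminus j)\le\theta<1$. Consequently, replacing $j$ by $i$ gives another minimiser.

On the event $\{r^+>f\}$, for large $k$, some minimiser therefore omits $1$. This means that the price of $1$, after $\theta$-tilts at $2,\dots,k$, is at least $\theta$. The event is invariant and the tilts preserve the law, so $w_1\ge\theta$ almost surely on it. By pinning $2$, we also get $w_1^{\{2\}}\ge\theta$ on it. In the same way, on $\{r^-<f\}$ some minimiser contains $1$, and both prices are at most $\theta$.

The remaining event $r^-=r^+=f$ has probability zero. Indeed, among $k$ totally preordered indices, at most $2\eta k$ can have both their strict and their weak rank within $\eta k$ of $fk$. By exchangeability the probability is at most $2\eta$, for every $\eta>0$.

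Thus $w_1$ and $w_1^{\{2\}}$ are almost surely not on strictly opposite sides of $\theta$. This holds for a dense set of $\theta$ in $(0,1)$, so they are equal. This contradicts Proposition 6.

*Step 2: construction of the reversed spin.* By Step 1, there is $F_0$ such that $w_1^{F_0}>w_2^{F_0}$ and $2\not\preceq1$ with positive probability. Pinning $F_0$ preserves both the law and the relation, so we may take $F_0=\emptyset$. Hence there is a finite $F$ with
$$\Pr(w_1>w_2,\ w_1^F<w_2^F)>0 .$$
The pairs $(w_j,w_j^F)$, $j\notin F$, are exchangeable. By de Finetti's theorem, for some $c>0$ and with positive probability, $K-1$ given indices $i$ and $K-1$ other indices $i'$ satisfy
$$w_i\ge w_{i'}+2c\quad\text{and}\quad w_i^F\le w_{i'}^F-2c\qquad\text{for all }i,i'.$$
Attach the star with the two clauses $S_o\vee\bigvee_iS_i$ and $\neg S_o\vee\bigvee_{i'}S_{i'}$. By (3), the field of its centre is $x_o=\min_iw_i-\min_{i'}w_{i'}+O(T)$, and likewise under $\mu^F$. So $x_o\ge c$ and $x_o^F\le-c$ with probability bounded below. The cavity rule concludes the proof. ∎

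## VI. DISTRIBUTION OF THE EFFECTIVE FIELDS

We now prove Theorem 1. By a diagonal argument, $p$ is the limit law of $h_1$ along a cooling sequence with $W=\emptyset$.

### A. Above threshold

The variable $D(j)$ has the law of $(-2h)_+$ under $p$. Take $F$ from Proposition 7. With probability at least $c$, we have $D(j)=0$ and $D(F\cup j)-D(F)\ge c$.

Apply the same penalty $\theta$ to all the spins of $F$. Then $D(j)$ becomes
$$t(\theta)=\min_{F'\subset F}\{D(F'\cup j)+\theta|F\setminus F'|\}-\min_{F'\subset F}\{D(F')+\theta|F\setminus F'|\}.$$
This function is $|F|$-Lipschitz. It equals $D(j)$ at $\theta=0$, and $D(F\cup j)-D(F)$ for large $\theta$. So, for some constant $\Theta$, it goes from $0$ to at least $c$ on $[0,\Theta]$ with probability at least $c/2$.

By Lemma 5, $t(\theta)$ has the law of $D(j)$ for every $\theta$. For a Borel set $I\subset(0,c)$, we get
$$\Pr(D(j)\in I)=\frac1\Theta\,\mathbb E\,\big|\{\theta\in[0,\Theta]:t(\theta)\in I\}\big|\ \ge\ \frac{c\,|I|}{2\Theta|F|}.$$
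Since $p$ is symmetric, this proves (b).

### B. At and below threshold

Suppose that $p\ne\delta_0$. By exchangeability and Jensen's inequality, $\mathbb E\min(w_1,\dots,w_{K-1})>0$.

Up to a bounded factor in the weights, a short clause is realised by a gadget: a full clause with one inner variable, which $\lceil\beta/b_0\rceil$ leaf clauses hold against it. Let $C_k\in[0,k]$ be the increase of $-T\ln Z$ caused by $k$ random short clauses. Lemma 4 and (3) give
$$\mathbb EC_k=k\,\mathbb E\min(w_1,\dots,w_{K-1})+o(1).$$
For a large fixed $k$ this exceeds $3$, so $\Pr(C_k\ge2)\ge1/k$.

Now $C_k$ is the field $x_o$ at the centre of a star with $k$ positive occurrences of $o$. By the cavity rule, $\Pr(x_1\ge2)$ is bounded below. By Jensen's inequality, so is $\Pr(x_1,\dots,x_K\ge2)$. A fresh clause made of the negations of $K$ such spins is violated with Gibbs probability $1-O(e^{-\beta})$. Hence $\mathbb E\langle H\rangle/N$ is bounded below.

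Since $\langle H\rangle\le\min H+NT\ln2$, it follows that $e_0>0$. This proves (a). ∎

## VII. THE THERMAL ENERGY

The proof of Theorem 2 plays two facts against each other. If the thermal energy is very small, the frozen spins can form only few patterns. But random entropic fields make it very unlikely that two among few patterns compete, as Proposition 7 requires. We first isolate a supply of such fields in the formula.

### A. Probes

From now on, $A$ is the first half of the variables, $B$ is the second half, and $W\subset A$. Consider the following gadget.

- It has a spine $o_0,o_1,\dots,o_{L+1}$, and the root $o_0$ is its only leg.
- For $0\le l\le L$, one clause contains, in this order, $o_l$, $\neg o_{l+1}$ and $K-2$ new positive literals. The sign of the root is arbitrary.
- Each of $o_1,\dots,o_L$ carries $R$ leaf clauses. It comes first in them, with arbitrary signs, called the *free signs*. Their other literals are positive.

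A *probe* is the image in $\Phi$ of a copy of such a gadget. The inner variables of a probe form a connected component of the formula restricted to $B$, so distinct probes share no inner variable.

The *core* is $\Phi$ with the free signs of all probes erased. Given the core, the free signs are independent and uniform. The clauses of a probe can always be satisfied by its inner variables. Hence the ground-state energy, with any fields on $A$, depends on $\Phi$ only through the core.

Summing over its inner variables, a probe $g$ leaves a weight $e^{b_gY_g}$, where $Y_g=\pm1$ is the value of its root literal. The field $b_g\in[0,\frac12\ln2]$ is a function of the free signs. Although it is discrete, it allows an accurate integration by parts.

**Lemma 8.** *One can choose $R=R(K)$ and $L=O(\ln\ln\beta)$ with the following property. There is a function $\chi$ of the free signs, with $\mathbb E\chi=0$ and $|\chi|\le\Lambda=(\ln\beta)^C$, such that for all real $z$*
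$$\big|\mathbb E[\chi\tanh(b+z)]-\mathbb E[\cosh^{-2}(b+z)]\big|\le T^2 .$$

The proof is in Appendix B. Each probe is the image of $(R!)^L$ copies. By Lemma 4, the number $q$ of probes is thus at least $N(\ln\beta)^{-C}$ with probability tending to one. We set
$$\delta=T^2(\ln\beta)^{-C_1},$$
with $C_1$ so large that $\beta\Lambda\sqrt{\delta N/q}\to0$ in probability.

### B. Few patterns cannot tell two states apart

The next lemma is in the spirit of the isolation lemma [21]. The projection in its proof plays the role of a weak regularity decomposition [22].

**Lemma 9.** *Consider a cooling sequence and a fixed finite set $F\subset A$ of test variables. Let $\mathcal V\subset[-1,1]^q$ depend only on the core and have at most $2^{\delta N}$ elements. Given $\Phi$, draw $S\sim\mu$ and $S'\sim\mu^F$ independently, with root literals $Y$ and $Y'$. Then*
$$\mathbb E\,\frac1q\max_{v\in\mathcal V}|v\cdot(Y-Y')|\to0 .$$

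*Proof.* Condition on the core and fix $\eta>0$. Let $\Pi(Y)$ be the Euclidean projection of $Y$ on the convex hull of $\pm\mathcal V/\eta$. For $v\in\pm\mathcal V$, we have
$$(Y-\Pi(Y))\cdot v\le\eta\,(Y-\Pi(Y))\cdot\Pi(Y)\le\eta q/4 .$$
Therefore
$$\max_{v\in\mathcal V}|v\cdot(Y-Y')|\le\eta q/2+\sqrt q\,\|\Pi(Y)-\Pi(Y')\| .\tag{4}$$

For $t\ge0$, let $\mu_t$ be $\mu$ reweighted by $1+e^t\mathbf 1\{S_i=1\text{ on }F\}$. As a function of $b_g$, the average $\langle\Pi_g\rangle_t$ has the form $\pi_0+\pi_1\tanh(b_g+z)$, with $|\pi_1|\le1/\eta$. Its derivative is the covariance of $Y_g$ and $\Pi_g$ under $\mu_t$.

Apply Lemma 8 to each probe and sum. Projections on convex sets satisfy $\|\Pi-\Pi'\|^2\le(Y-Y')\cdot(\Pi-\Pi')$. For two replicas of $\mu_t$, this gives
$$\tfrac12\,\mathbb E\big\langle\|\Pi-\Pi'\|^2\big\rangle_t\le\frac1\eta\Big(\mathbb E\max_{v\in\pm\mathcal V}\sum_g\chi_gv_g+qT^2\Big)\le\frac C\eta\Big(\Lambda\sqrt{q\,\delta N}+qT^2\Big).$$
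The last step is Hoeffding's maximal inequality. The right-hand side is $o(Tq)$, uniformly in $t$.

Put $t_0=-\ln\mu(S_i=1\text{ on }F)$. The measure $\mu_t$ is a mixture of $\mu$ and $\mu^F$ with odds $1:e^{t-t_0}$. So $\mu_t\otimes\mu_t\ge\frac16\,\mu\otimes\mu^F$ for $t_0\le t\le t_0+1$. Integrating over $0\le t\le\beta/\eta+1$, we obtain, for $S\sim\mu$ and $S'\sim\mu^F$,
$$\mathbb E\big[q^{-1}\|\Pi(Y)-\Pi(Y')\|^2;\ t_0\le\beta/\eta\big]\to0 .$$
Finally $\mathbb Et_0=O(\beta)$, so $\Pr(t_0>\beta/\eta)=O(\eta)$. Insert this in (4) and let $\eta\to0$. ∎

### C. A small thermal energy leaves few patterns

**Lemma 10.** *Suppose that $e(2T)-e_0\le\delta/\ln\beta$ along a sequence $T\to0$. Then there are a cooling sequence with $|W|\le\delta N$, and functions $v_j\in\{-1,0,1\}$ of the core and of $S_W$, with the following property. For $S\sim\mu$, uniformly over $j\in A\setminus W$, and for every $c>0$,*
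$$\Pr(v_jS_j=-1)\to0,\qquad \Pr(x_j\ge c,\ v_j\ne1)\to0 .\tag{5}$$

*Proof.* *Step 1: response to a dilute field.* Let $\Sigma$ be the sum of $\lfloor\lambda N\rfloor$ given spins. Let $\varphi(\beta;\lambda,s)$ be the limit of $N^{-1}\mathbb E\ln Z$ for the Hamiltonian $H-s\Sigma$, and put $\varphi(\beta)=\varphi(\beta;0,0)$. By superadditivity, this limit exists and is concave in $\lambda$; compare [23]. The zero-temperature gain
$$G(\lambda,s)=e_0+\lim_{N\to\infty}N^{-1}\,\mathbb E\max_S(-H+s\Sigma)$$
differs from $T[\varphi(\beta;\lambda,s)-\varphi(\beta)]$ by at most $T\ln2$. It is concave in $\lambda$ and convex in $s$, and $0\le G\le\lambda s$. Thus
$$\gamma(s)=\sup_{0<\lambda\le1}\frac{G(\lambda,s)}{\lambda s}$$
decreases to a limit $\gamma_0$ as $s\downarrow0$. For fixed $\lambda$ and $s$, concavity gives, as soon as $\delta\le\lambda$,
$$\varphi(\beta;\delta,s)-\varphi(\beta)\ge\frac\delta\lambda\,\big(\beta G(\lambda,s)-\ln2\big).$$
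We can therefore let $s\to0$ so slowly that $s\ln\beta\to\infty$ and
$$\varphi(\beta;\delta,s)-\varphi(\beta)\ge\beta\delta s\,(\gamma_0-o(1)).\tag{6}$$
For each $\beta$, we take $N$ so large that the finite-size errors below are $o(s\delta N)$.

*Step 2: the Gibbs sample is nearly optimal.* Put the field $s$ on a set $W^+\subset A$ of $n=\lfloor\delta N\rfloor$ spins, and let $\Sigma$ be their sum. In Steps 2 and 3, $S$ is drawn from the Gibbs measure of $H-s\Sigma$.

By the variational principle, the entropy of this measure is at most $\ln Z_{\beta/2}+\frac\beta2\langle H\rangle$, where $Z_{\beta/2}$ is the partition function without field at temperature $2T$. Also $\varphi(\beta/2)-\varphi(\beta)\le\frac\beta2e(2T)$, by convexity. With (6) and the hypothesis, we get
$$\mathbb E\langle-H+2s\Sigma\rangle\ge2TN[\varphi(\beta;\delta,s)-\varphi(\beta/2)]-o(sn)\ge-Ne_0+2sn\,(\gamma_0-o(1)).$$

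Now let $\zeta_j$, $j\in W^+$, be independent uniform signs, independent of the core. The maximum below depends only on the core and on $\zeta$, so
$$\mathbb E\max_S\Big(-H+2s\sum_{j\in W^+}(1+\zeta_j)S_j\Big)=N[-e_0+G(\delta/2,4s)]+o(sn)\le-Ne_0+2sn\,(\gamma_0+o(1)).$$
Subtracting the two estimates gives
$$\mathbb E\sum_{j\in W^+}\zeta_jS_j\le o(n).\tag{7}$$
This holds however $\zeta$ is coupled with the free signs and with $S$.

*Step 3: a marked spin is predictable.* Order $W^+$ and construct $\zeta$ sequentially. Put $m_j=\mathbb E[S_j\mid\text{core},\zeta_{<j}]$. Given $\Phi$, $S$ and $\zeta_{<j}$, draw $\zeta_j=\pm1$ with mean $(S_j-m_j)/2$.

Then $\zeta$ is uniform and independent of the core, and $\mathbb E\zeta_jS_j=\frac12\mathbb E(1-m_j^2)$. Moreover, $\zeta_{<j}$ is built from the core, the earlier spins of $W^+$, and independent randomness. So (7) and the symmetry between the marked spins give, for each $j\in W^+$,
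$$\mathbb E\,\mathrm{Var}(S_j\mid\text{core},S_{W^+\setminus j})\to0 .$$

*Step 4: other spins.* Let $W$ be $W^+$ with one spin removed, and let $\mu$ carry the field $s$ on $W$. For $j\in A\setminus W$ and $\sigma=\pm1$, let $\mu_{j,\sigma}$ be $\mu$ reweighted by $e^{\beta s\sigma S_j}$.

The construction of the core commutes with permutations and sign changes in $A$. By Step 3, there are therefore functions $\hat S_{j,\sigma}=\pm1$ of the core and of $S_W$ such that
$$\mathbb E\,\mu_{j,\sigma}(S_j\ne\hat S_{j,\sigma})\to0 .$$
Set $v_j=\frac12(\hat S_{j,+}+\hat S_{j,-})$. On $\{S_j=\sigma\}$ we have $\mu\le\mu_{j,\sigma}$, which gives the first limit in (5). If $x_j\ge c$, then, as $s\to0$, both measures $\mu_{j,\pm}$ are close to $\mu$ in total variation, and $S_j=1$ with high probability. This gives the second limit. ∎

### D. Proof of Theorem 2

Let $\alpha>\alpha_c$, and suppose that the hypothesis of Lemma 10 holds. Apply Proposition 7 to the resulting cooling sequence, choosing $F\subset A\setminus W$. Draw $S\sim\mu$ and $S'\sim\mu^F$, and let $j$ be uniform in $A\setminus(W\cup F)$.

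The quantity $v_j(S_j-S_j')$ is non-negative unless $v_jS_j=-1$. By (5) and Proposition 7, it is negative with probability $o(1)$, and it equals $2$ with probability at least $c-o(1)$.

Now attach a probe with uniformly random signs at $j$. On the spins of $A$, this multiplies each of $\mu$ and $\mu^F$ by a density between $\frac12$ and $2$. So the mean of $v_j(S_j-S_j')$ is still at least $c/2-o(1)$, provided $v_j$ is computed from the core without the new probe.

Accordingly, for each probe $g$ of $\Phi$, with root $j$, let $\hat v_g$ be $v_j$ evaluated on the core with $g$ removed, times the sign of the root literal. Put $\hat v_g=0$ if $j\in W\cup F$. Lemma 4 yields
$$\mathbb E\,\frac1q\,\hat v\cdot(Y-Y')\ge c/2-o(1).$$
But $\hat v$ is a function of the core and of $S_W$. It thus belongs to a set of at most $2^{\delta N}$ vectors determined by the core. This contradicts Lemma 9.

Hence $e(2T)-e_0>\delta/\ln\beta$ for all sufficiently small $T$. ∎

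## VIII. CONCLUSION

For $K\ge3$, the Gibbs fields of K-SAT leave the half-integers exactly when the clause density exceeds the satisfiability threshold. Fractional fields are therefore not merely an artefact of the RS equations, although no RS solution has the right energy there. Our theorem concerns the full Gibbs measure, averaged over the disorder. It is compatible with half-integer fields inside each state, as assumed in [1,4,5]. The entropic fields of the trees hanging from the formula are enough to fill the gaps in the distribution, and they also force a power-law thermal energy.

Several questions are left open. The model of [8] suggests that $T^2$ is the true order of $e(T)-e_0$, but we have only the elementary upper bound $T\ln2$. The logarithm in Theorem 2 comes from Lemma 8 and may be unnecessary. We have not shown that the limit $p$ is unique, nor excluded Dirac peaks at quarter-integers next to its continuous part. Finally, Proposition 3 and the construction of the probes both use $K\ge3$.

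## APPENDIX A: PROOF OF LEMMA 4

Let $\Gamma$ have $m$ clauses, and put $\lambda_N=\alpha N/(2N)^K$. Let $n'$ be the number of injections available for attaching $\Gamma$ to $\Phi$. The Mecke formula [19] gives, for every bounded function $f$,
$$\mathbb E\sum_{\text{copies }\iota}f(\Phi,\iota)=(1+o(1))\,\lambda_N^m\,\mathbb E\big[n'f(\Phi\oplus\Gamma,\iota)\big],\tag{A1}$$
where the correction accounts for repeated clauses. The number of isolated variables in $B$ is $(e^{-K\alpha}+o(1))|B|$ in probability. Hence $n'/\mathbb En'\to1$ in $L^1$.

A forest with $k$ components has $(K-1)m+k$ variables, so $\mathbb En_\Gamma$ is of order $N^k$. For $k=1$, (A1) gives the stated lower bound.

In $\mathbb En_\Gamma^2$, the pairs of disjoint copies contribute $(1+o(1))(\mathbb En_\Gamma)^2$. The union of two overlapping copies has at most $2k-1$ components, so these pairs contribute $O(N^{2k-1})$. Thus $n_\Gamma/\mathbb En_\Gamma\to1$ in $L^2$.

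Divide (A1) by its value at $f=1$. The weights on both sides tend to $1$ in $L^1$, which proves the statement on total variation. ∎

## APPENDIX B: PROOF OF LEMMA 8

Put $\vartheta=(1-e^{-\beta})2^{2-K}\le\frac12$. A clause of the spine turns a field $z$ on $o_{l+1}$ into the field
$$\psi(z)=-\tfrac12\ln\Big(1-\frac{\vartheta}{1+e^{-2z}}\Big)$$
on $o_l$. We have $0<\psi'\le\frac14$ and $\psi(0)=b_0$. The field of the probe is $b=\psi(z_1)$, where
$$z_{L+1}=0,\qquad z_l=\psi(z_{l+1})+y_l .$$
Here $y_l\in\{-Rb_0,(2-R)b_0,\dots,Rb_0\}$ is $b_0$ times the sum of the free signs of $o_l$.

*The values of $b$ are dense in an interval.* Let $z_\pm$ be the fixed points of $\psi\pm Rb_0$, and let $I=[z_-,z_+]$, which contains $0$. Since $1-\vartheta<(1-\vartheta/2)^2$, the total range of $\psi$ is longer than $2b_0$, uniformly in $\beta\ge1$. For a large enough $R=R(K)$, the interval $I'=\psi(I)$ thus has length at least $2b_0$.

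The translates $I'+y$ then have union exactly $I$. Iterating this covering $L$ times, we see that the set $\mathcal X$ of values of $b$ lies in $I'$, and that every point of $I'$ is within $4^{-L}|I'|$ of $\mathcal X$.

*Polynomials.* Let $k\ge1$ and take $L=\lceil\log_2(2k)\rceil$. For a polynomial $f$ of degree at most $k$, Markov's inequality [24] reads
$$\max_{I'}|f'|\le\frac{2k^2}{|I'|}\max_{I'}|f| .$$
It follows that $\max_{I'}|f|\le2\max_{\mathcal X}|f|$, and hence that $|\mathbb Ef'(b)|\le Ck^2\max_{\mathcal X}|f|$.

By the Hahn–Banach theorem, there is a function $\chi$ of $b$, with $\mathbb E|\chi|\le Ck^2$, such that $\mathbb Ef'(b)=\mathbb E[\chi f(b)]$ for all these polynomials. Taking $f=1$ gives $\mathbb E\chi=0$. Each value of $b$ has probability at least $2^{-RL}$, so $|\chi|\le Ck^22^{RL}$.

*Approximation.* The functions $\tanh(\cdot+z)$ are analytic and bounded by $1$ in the strip $|\mathrm{Im}\,b|\le\pi/4$. On $[0,\frac12\ln2]$, they and their derivatives are thus approximated within $Ce^{-ck}$ by a polynomial of degree $k$ and its derivative [24]. The error in Lemma 8 is at most $Ck^2e^{-ck}$. It suffices to take for $k$ a large multiple of $\ln\beta$. ∎
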